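\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{obs}{Observation}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Xs}{X_{\mathrm{init}}}
\newcommand{\Xg}{X_{\mathrm{goal}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}

\title{Near-Shortest Paths Among Overlapping Convex Obstacles in Fixed Dimension from Generalized Shape Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Planners based on Generalized Shape Expansion (GSE) compute the distance vector from a sample to each obstacle separately. This paper shows that, for $m$ convex and possibly overlapping obstacles in the unit cube of a fixed dimension $d$, such data separate the price of clearance from the price of accuracy. A deterministic planner is presented that uses $O(m^d\log(1/\delta))+(m/\eps)^{O(1)}$ exact distance vectors. It returns a path of length at most $(1+\eps)c+\eps$ whenever a path of length $c$ and clearance $\delta$ exists. The analysis rests on a geometric theorem that does not involve clearance: every path avoiding $m$ closed convex sets can be replaced by a polygonal path that avoids them, is at most $1+\eps$ times as long, and has $(m/\eps)^{O(1)}$ links. No disjointness, fatness or smoothness is assumed. The exponents written as $O(1)$ grow exponentially with $d$. An anytime version of the planner is asymptotically optimal, and it competes with paths whose clearance is exponentially small in the number of distance vectors used.
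\end{abstract}

\section{Introduction}
An autonomous vehicle in a cluttered environment needs a path that is both safe and short. These two demands are hardest to meet together when the short routes run through narrow passages.

Sampling-based planners such as PRM \cite{prm} and RRT \cite{rrt} see the obstacles only through a collision checker. The variants PRM$^\star$, RRG and FMT$^\star$ converge to the optimal cost \cite{kf,fmt}. Finite-sample guarantees against all paths of clearance $\delta$ call for a sample in every ball of radius comparable to $\delta$, and hence for about $\delta^{-d}$ samples \cite{jip,tsao}. Subdivision planners, which can also report that no such path exists, likewise refine down to scale $\delta$ \cite{yap}.

When the obstacles are explicit polyhedra, approximation schemes for shortest paths are available \cite{papa,clarkson}. For convex obstacles one can often replace the input by a small \emph{sketch}, whose size does not depend on how complicated each obstacle is. This was done for one convex polytope in $\R^3$ in \cite{ahsv}. Agarwal, Sharathkumar and Yu \cite{asy} treated pairwise disjoint convex obstacles in $\R^2$ and $\R^3$, and theirs is the closest earlier work. Further planar results appear in \cite{ik,gi}. Overlap changes the problem. Overlapping convex pieces form walls, tunnels and mazes, and an arbitrarily small enlargement of one piece can close the only short route.

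The Generalized Shape Expansion (GSE) algorithm \cite{gse} lies between these two settings. It builds a free region around a sample from the distance vector to each obstacle and the cone enclosing it. Ramkumar, Zinage and Ghosh \cite{source} formulated it in $d$ dimensions, examined the quality of its paths, and proposed a variant GSE$^\star$ aimed at asymptotic optimality. That variant adds the shrinking connection radius of RRG, and its analysis again covers a path by balls smaller than the clearance. How to obtain a computational advantage from the shape data together with optimality is left in \cite{source} for future work.

This paper gives such an advantage for $m$ convex obstacles, which may overlap, in a fixed dimension $d$. The cost is Euclidean length, and distance vectors are assumed exact. There are three main results.
\begin{itemize}
\item A path of length $L$ avoiding $m$ closed convex sets can be replaced by one of length at most $(1+\eps)L$ with $(m/\eps)^{O(1)}$ links, however narrow the passages are (Theorem~\ref{thm:straight}).
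\item Shortest-path distances are stable, with polynomial bounds, under convex enlargements of the obstacles that change every intersection of at most $d$ of them only slightly (Theorem~\ref{thm:stable}).
\item A planner, called Generalized Shape Cutting (GSC), finds a path of length at most $(1+\eps)c^\star_\delta+\eps$ from $O(m^d\log(1/\delta))+(m/\eps)^{O(1)}$ distance vectors. Here $c^\star_\delta$ is the optimal length at clearance $\delta$ (Theorem~\ref{thm:main}).
\end{itemize}
The first term of the last bound does not depend on $\eps$, and the second does not depend on $\delta$. To our knowledge, no bounds of these forms were known for overlapping obstacles with $d\ge3$. The main external tool is the finiteness principle for Lipschitz selections of Fefferman and Shvartsman \cite{fs}. The resulting exponents are exponential in $d$, and no claim of practical speed is made.

Section~\ref{sec:problem} fixes the model. Section~\ref{sec:gsc} describes the GSC algorithm and analyzes first its completeness and then its cost. Section~\ref{sec:star} treats the anytime version. Section~\ref{sec:compare} compares other ways of accessing the obstacles, and Section~\ref{sec:conclusion} concludes.

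\section{Problem Description}\label{sec:problem}
\subsection{Path Planning Problem}
Fix $d\ge2$. Constants, including those in $O(\cdot)$, depend only on $d$ unless stated otherwise. Let $\X=[0,1]^d$, and let the obstacles $O_1,\dots,O_m$, $m\ge1$, be nonempty closed convex subsets of $\R^d$. We append the $2d$ closed half-spaces that form the complement of $(0,1)^d$ as further obstacles. Thus, with $M=m+2d$,
\[
\X_{\mathrm{free}}=\R^d\setminus(O_1\cup\dots\cup O_M).
\]

\begin{definition}
A \emph{path} is a continuous map $\sigma:[0,1]\to\R^d$, and its cost is its length. It is \emph{feasible} if it runs in $\X_{\mathrm{free}}$ from the start $\Xs$ to the goal $\Xg$. It is \emph{$\delta$-clear} if it stays at distance at least $\delta$ from every $O_i$.
\end{definition}
Let $c^\star$ be the infimum of the costs of feasible paths, and $c^\star_\delta$ the infimum over the $\delta$-clear ones.

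For a family of sets $(K_i)$ write $K_J=\bigcap_{j\in J}K_j$. A point or path is \emph{$K$-free} if it avoids every $K_i$. The closed $r$-neighborhood of a set $E$ is denoted by $E^{r}$, with $\emptyset^r=\emptyset$.

\begin{definition}
A \emph{probe} of obstacle $i$ at $X\in\X$ returns the point of $O_i$ nearest to $X$.
\end{definition}
A probe is equivalent to one of the vectors $\boldsymbol r_{i,X}$ that define the generalized shape in \cite{source}. The cone angles of that shape will not be needed. For a convex robot translating among convex bodies, a probe is one distance computation between two convex sets \cite{gjk}. Running times count operations on real numbers.

\subsection{Resolution Completeness}
A planner with input $\delta$ is \emph{resolution complete} if it returns either a feasible path or failure, and it returns a path whenever $c^\star_\delta<\infty$.

\subsection{Asymptotic Optimality}
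Let $Y_n$ be the cost of the best path that an anytime planner has found using $n$ probes. A deterministic planner is \emph{asymptotically optimal} if $Y_n\to c^\star$ whenever $c^\star<\infty$.

\subsection{Problem Statement}
We seek a resolution complete planner whose cost is at most $(1+\eps)c^\star_\delta+\eps$, and whose number of probes is polynomial in $m$ and $1/\eps$ and logarithmic in $1/\delta$. It should also have an asymptotically optimal anytime version.

\section{Generalized Shape Cutting (GSC) Algorithm}\label{sec:gsc}
\subsection{Description of the GSC Algorithm}
The inputs are a clearance $\delta$ and a resolution $\xi$, both in $(0,1/2]$. The case of interest is $\delta\ll\xi$. Let $\mathcal J$ be the collection of sets $J\subseteq\{1,\dots,M\}$ with $1\le|J|\le d$. The planner keeps one outer polytope $P_i$ for each obstacle and refines the intersections $P_J$, $J\in\mathcal J$, in turn.

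\begin{algorithm}[t]
\caption{GSC$(\delta,\xi)$}\label{alg:gsc}
\begin{algorithmic}[1]
\State Choose the level $r$, and set $P_i\gets\X$ for all $i$
\For{$J\in\mathcal J$}
\While{$P_J\ne\emptyset$}
\State Compute a frame of $P_J$
\State $\texttt{Cut}(J,x)$ for each corner $x$ of the core
\If{no corner was cut off}
\State $\texttt{Cut}(J,x)$ for each grid point $x\in P_J$
\State \textbf{break}
\EndIf
\EndWhile
\EndFor
\State $\texttt{Cut}(\{1,\dots,M\},x)$ for $x=\Xs,\Xg$
\State \Return $\texttt{MinPath}$
\end{algorithmic}
\end{algorithm}

\subsubsection{Choice of the level}
For $J\in\mathcal J$ put
\[
f_J(x)=\max_{j\in J}\dist(x,O_j),\qquad \rho_J=\min_{\X}f_J .
\]
The function $f_J$ is convex and $1$-Lipschitz, and at most $d$ probes give its value and a subgradient. Let $\tau=\delta/(9|\mathcal J|)$. The center of gravity method finds the minimum value of such a function on $\X$ to within $\tau$ from $O(\log(1/\tau))$ evaluations \cite[Thm.~2.1]{bubeck}. We estimate every $\rho_J$ in this way.

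Each estimate is at distance less than $2\tau$ from at most one of the numbers $\delta/2+4\tau k$, $k=0,\dots,|\mathcal J|$. Let $r$ be one of these numbers that is at distance at least $2\tau$ from all the estimates. Then
\begin{equation}\label{eq:gap}
\delta/2\le r<\delta,\qquad |r-\rho_J|\ge\tau\quad(J\in\mathcal J).
\end{equation}
Define the inflated obstacles $Q_i=O_i^{\,r}\cap\X$.

\subsubsection{Cutting}
The routine $\texttt{Cut}(J,x)$ probes every $j\in J$ at $x$. If the answer $p$ satisfies $\|x-p\|>r$, it intersects $P_j$ with the half-space
\[
\{y:\nu\cdot(y-p)\le r\},\qquad \nu=(x-p)/\|x-p\|.
\]
This half-space contains $Q_j$ and excludes $x$, and we say that $x$ is \emph{cut off}. Hence $Q_j\subseteq P_j$ at all times, and a point that is not cut off lies in $Q_J$.

\subsubsection{Frames and grid points}
This step uses the familiar rounding of a polytope by a large simplex \cite{lenstra}. Let $k=\dim P_J$, and choose vertices $v_0,\dots,v_k$ of $P_J$ that span a simplex of largest $k$-volume. The \emph{frame} gives the point $v_0+\sum_a y_a(v_a-v_0)$ the coordinates $y$. Replacing $v_a$ by this point multiplies the volume by $|y_a|$. So, in these coordinates,
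\begin{equation}\label{eq:frame}
[0,1/d]^k\subseteq P_J\subseteq[-1,1]^k .
\end{equation}
The \emph{core} is the box $R=[\frac1{3d},\frac2{3d}]^k$. The \emph{grid points} are the points whose coordinates are multiples of $\lambda/(3d)$, where $\lambda=\xi/\sqrt d$.

\subsubsection{Generating the path}
Let $H$ be the total number of half-spaces defining the $P_i$. Their bounding hyperplanes divide $\R^d$ into at most $n_c=(H+1)^d$ closed $d$-dimensional \emph{cells}. They also partition $\R^d$ into relatively open \emph{faces}, and each face is either $P$-free or contained in some $P_i$.

As in \cite{papa}, \texttt{MinPath} searches a discretization. It divides $\X$ into equal cubes of diameter at most $\xi/(2n_c)$. Its vertices are $\Xs$, $\Xg$ and one point from each nonempty intersection of a cube with a $P$-free face. Two vertices are joined if they lie in a common cell. The routine returns a shortest path in this graph. It reports failure if there is none, or if an endpoint is not $P$-free.

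\begin{lemma}\label{lem:probes}
Algorithm~\ref{alg:gsc} makes $O(m^d(\log(m/\delta)+\xi^{-d}))$ probes and takes time polynomial in $m$, $1/\xi$ and $\log(1/\delta)$. Its final polytopes satisfy
\begin{equation}\label{eq:close}
Q_i\subseteq P_i,\qquad P_J\subseteq(Q_J)^{\xi}\quad\text{for }1\le|J|\le d .
\end{equation}
\end{lemma}
\begin{proof}
Fix $J$. By \eqref{eq:gap} there are two cases. If $\rho_J\le r-\tau$, then $Q_J$ contains a cube of diameter $\tau$, and we set $\beta=0$. If $\rho_J\ge r+\tau$, we set $\beta=\tau$. Let $E$ be the closed ball of radius $\beta$ about the origin. In both cases $\vol(P_J+E)$ is $O(1)$, and it is $\Omega(\tau^d)$ as long as $P_J\neq\emptyset$.

Consider a pass of the while loop in which a corner $x$ is cut off. For some unit vector $\nu$, the new $P_J$ lies in $\{y:\nu\cdot(y-x)\le-\beta\}$. Let $S$ be the set of vectors with frame coordinates in $[-\frac1{3d},\frac1{3d}]^k$. By \eqref{eq:frame}, the old polytope satisfies
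\[
x+S+E\subseteq P_J+E\subseteq v_0+3d\,(S+E).
\]
The pass removes half of the centrally symmetric set $x+S+E$ from $P_J+E$. The volume of $P_J+E$ therefore drops by at least the fraction $\frac12(3d)^{-d}$. So there are $O(\log(1/\tau))$ passes. By \eqref{eq:frame}, at most $O(\xi^{-d})$ grid points are probed. This gives the number of probes. All other steps handle polynomially many hyperplanes and cubes in a fixed dimension.

Now let $x$ belong to the final $P_J$. Then the loop ended with $R\subseteq Q_J$. The box $(1-\lambda)x+\lambda R$ lies in the final $P_J$ and contains a grid point $z$. This point was probed and was not cut off, so $z\in Q_J$. Finally $\|z-x\|\le\lambda\sqrt d=\xi$.
\end{proof}

\subsection{Resolution Completeness of the GSC Algorithm}
A $\delta$-clear path is $Q$-free, but it may enter the $P_i$, and it has to be moved out of them. The moved path will at first be controlled only above the scale $\xi$.

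\begin{definition}
A path $\sigma$ is \emph{$(L,\xi)$-coarse} if
\[
\|\sigma(u)-\sigma(u')\|\le L|u-u'|+\xi\quad\text{for all }u,u'\in[0,1].
\]
\end{definition}
A path of length $L$ traversed at constant speed is $(L,0)$-coarse. For $\xi>0$, a coarse path may have infinite length.

\begin{lemma}\label{lem:short}
Let the polytopes $P_i$ be defined by $H$ half-spaces in total, and put $n_c=(H+1)^d$.
\begin{enumerate}
\item[(i)] The segment between two $P$-free points of a cell is $P$-free.
\item[(ii)] The endpoints of a $P$-free $(L,\xi)$-coarse path are joined by a $P$-free polygonal path of length at most $L+n_c\xi$. It has at most $n_c$ links, each contained in a cell.
\item[(iii)] If a $P$-free path of length $\ell$ joins $\Xs$ to $\Xg$ in $\X$, then \texttt{MinPath} at resolution $\xi$ returns a $P$-free path of length at most $\ell+\xi$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Each defining affine function has constant sign (positive, negative or zero) on the open segment. If the open segment met $P_i$, it would lie in $P_i$, and so would its endpoints.

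(ii) Put $u_0=0$. Given $u_j<1$, choose a cell that contains $\sigma(u)$ for values $u>u_j$ arbitrarily close to $u_j$. This cell contains $\sigma(u_j)$. Let $u_{j+1}$ be the last time at which $\sigma$ is in it. No cell is chosen twice. Join the points $\sigma(u_j)$ by segments and apply (i).

(iii) Apply (ii) with zero additive error. Move each inner vertex to the graph vertex chosen for its face and its cube. Cells are unions of faces, so the result is a path in the graph. Each link grows by at most $\xi/n_c$. All edges of the graph are $P$-free by (i).
\end{proof}

The next lemma is the topological step. The map in its proof is the standard carrier construction behind the nerve theorem \cite{bjorner}, used here with control on distances. For now the reader may take $A_i=P_i$ and $B_i=Q_i$. The general form is needed in Section~\ref{sec:cost}.

\begin{lemma}\label{lem:cross}
Let $(A_i),(B_i),(P_i),(Q_i)$ be finite families of compact sets, with $P_i$ and $Q_i$ convex, and let $\xi>0$. Assume
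\begin{gather*}
B_i\subseteq A_i\subseteq P_i,\qquad B_i\subseteq Q_i\subseteq P_i,\\
A_J\subseteq(Q_J)^\xi\quad\text{for }1\le|J|\le d.
\end{gather*}
Let $\gamma$ be a $Q$-free path from $x_0$ to $x_1$. Among the $B$-free points at distance less than $3\xi$ from $\gamma$, let $V$ be the component containing $\gamma$. Let $W$ be a bounded open set with $x_0\in W$ and $x_1\notin\overline W$. Suppose each of $x_0,x_1$ is $P$-free or at distance at least $3\xi$ from $\partial W$. Then $V\cap\partial W$ contains an $A$-free point.
\end{lemma}
\begin{proof}
Suppose it does not. Take a grid of closed cubes of small diameter $h$; the notation $o(1)$ refers to $h\to0$. Let $\Sigma$ be the triangulated boundary of the union of the cubes that meet $W$. It is a $(d-1)$-cycle whose winding numbers modulo $2$ about $x_0$ and $x_1$ are $1$ and $0$. Each point of $\Sigma$ is within $h$ of $\partial W$.

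For each vertex $v$ of $\Sigma$ choose $v'\in\partial W$ within $h$ of $v$, and label $v$ as follows.
\begin{itemize}
\item If $v$ is within $2h$ of some $B_j$, give it one such label $j$, said to be of the first kind.
\item Otherwise, if $v'\in V$, then $v'\in A_j$ for some $j$. Give $v$ this label, said to be of the second kind.
\item Otherwise leave $v$ unlabeled.
\end{itemize}
For a simplex $\Delta$ of $\Sigma$, let $J$ be the set of labels of its vertices. Then $|J|\le d$, and all of $\Delta$ is within $3h$ of $A_j$ for each $j\in J$.

We assign a point $q_\Delta$ to $\Delta$. If $J=\emptyset$, it is the barycenter. If $J\neq\emptyset$, compactness shows that $A_J$ is nonempty and within $o(1)$ of $\Delta$. We can then choose $q_\Delta\in Q_J$ within $\xi+o(1)$ of $\Delta$. If all labels on $\Delta$ are of the first kind, the same argument applies to the $B_j$, and we choose $q_\Delta\in B_J\subseteq Q_J$ within $o(1)$ of $\Delta$.

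Let $\phi$ send the barycenter of each $\Delta$ to $q_\Delta$ and be affine on the simplices of the barycentric subdivision. The homotopy $\phi_u(x)=(1-u)x+u\phi(x)$ moves points by at most $\xi+o(1)$. Each $(d-1)$-simplex $\Delta$ falls under one of three cases.

\emph{Case 1: $\dist(\Delta,\gamma)\ge2\xi$.} Then $\phi_u(\Delta)$ misses $\gamma$ for every $u$.

\emph{Case 2: $\dist(\Delta,\gamma)<2\xi$ and some vertex $v$ is unlabeled.} The closed ball of radius $2h$ about $v$ is $B$-free, and its points are at distance less than $3\xi$ from $\gamma$. It contains $v'\notin V$, so it is disjoint from $V$. It also contains $\Delta$ and the point $w'$ for each vertex $w$ of $\Delta$. Hence $\Delta$ has no label of the second kind and moves by $o(1)$. Since $\gamma$ is compact and $V$ is open, $\phi_u(\Delta)$ misses $\gamma$ for every $u$.

\emph{Case 3: all vertices are labeled.} A point $x\in\Delta$ lies in a simplex of the subdivision whose chain of faces starts at a vertex, say with label $j$. By convexity $\phi(x)\in Q_j$, so $\phi(x)\notin\gamma$. Moreover $\phi_u(x)$ is within $3h$ of $P_j$ and within $\xi+o(1)$ of $\partial W$. It therefore differs from $x_0$ and $x_1$.

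The homotopy thus avoids $x_0$ and $x_1$, so $\phi(\Sigma)$ has different winding numbers about them. But $\gamma$ joins these points without meeting $\phi(\Sigma)$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:transfer}
Let $Q_i\subseteq P_i$ be finitely many compact convex sets, and let $\xi>0$ and $1\le\Lambda\le2$. Let $g$ be a homeomorphism of $\R^d$ such that
\begin{align}
&g(Q_i)\subseteq Q_i,\qquad g(P_i)\subseteq P_i,\label{eq:g1}\\
&g(P_J)\subseteq(Q_J)^\xi\quad\text{for }1\le|J|\le d,\label{eq:g2}\\
&\|g^{-1}(x)-g^{-1}(y)\|\le\Lambda\|x-y\|+\xi\quad\text{for all }x,y.\label{eq:g3}
\end{align}
Let $\sigma$ be a $Q$-free $(L,\xi)$-coarse path whose endpoints are $P$-free and fixed by $g$. Then they are joined by a $P$-free $(\Lambda^2L,120\xi)$-coarse path.
\end{lemma}
\begin{proof}
Lemma~\ref{lem:cross} applies with $A_i=g(P_i)$ and $B_i=g(Q_i)$. We draw two consequences.

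\emph{(a) Every point $y$ of $\sigma$ is joined to an $A$-free point by a $B$-free path that stays within $9\xi$ of $y$.} Follow $\sigma$ backward from $y$. If it reaches $\sigma(0)$ while staying within $6\xi$ of $y$, we are done, because $\sigma(0)$ is $A$-free. Otherwise let $\gamma$ be the part traversed until the distance from $y$ first equals $6\xi$. Apply Lemma~\ref{lem:cross} with $W$ the open ball of radius $3\xi$ about $y$.

\emph{(b) If two $P$-free points are joined by a $Q$-free path within distance $\varrho$ of a point $z$, they are joined by an $A$-free path within $\varrho+3\xi$ of $z$.} Let $U$ be the open ball of radius $\varrho+3\xi$ about $z$. Let $W$ be the component of the first point in $U\setminus\bigcup_iA_i$. If the second point is not in $W$, it is not in $\overline W$ either. Since $V\subseteq U$ and $U\cap\partial W\subseteq\bigcup_iA_i$, this contradicts Lemma~\ref{lem:cross}.

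Choose $0=u_0<\dots<u_n=1$ with $L(u_{j+1}-u_j)\le\xi$, and put $y_j=\sigma(u_j)$. On $[u_j,u_{j+1}]$ the path stays within $2\xi$ of $y_j$. Let $z_j$ be the $A$-free point that (a) gives for $y_j$, taking $z_0=y_0$ and $z_n=y_n$. Then $z_j$ and $z_{j+1}$ are joined by a $B$-free path within $11\xi$ of $y_j$.

Apply $g^{-1}$. The $P$-free points $g^{-1}(z_j)$ and $g^{-1}(z_{j+1})$ are joined by a $Q$-free path within $23\xi$ of $g^{-1}(y_j)$. By (b), they are joined by an $A$-free path within $26\xi$ of that point. Applying $g^{-1}$ again gives a $P$-free path from $g^{-2}(z_j)$ to $g^{-2}(z_{j+1})$ within $53\xi$ of $g^{-2}(y_j)$. Parametrize it by $[u_j,u_{j+1}]$ and concatenate these paths.

For $u\in[u_j,u_{j+1}]$ and $u'\in[u_k,u_{k+1}]$ we have $\|y_j-y_k\|\le L|u-u'|+2\xi$. Hence
\[
\|g^{-2}(y_j)-g^{-2}(y_k)\|\le\Lambda^2L|u-u'|+11\xi .
\]
Adding $2\cdot53\xi$ proves the lemma.
\end{proof}

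\begin{prop}\label{prop:complete}
For every $\xi$, the GSC algorithm is resolution complete, and any path it returns is $\delta/2$-clear.
\end{prop}
\begin{proof}
The $Q_i$ cover $\partial\X$. A $P$-free path from $\Xs$ therefore stays in $\X$, and so it stays at distance more than $r\ge\delta/2$ from every $O_i$.

Conversely, a $\delta$-clear feasible path is $Q$-free because $r<\delta$. The last cuts make its endpoints $P$-free. By \eqref{eq:close}, Lemma~\ref{lem:transfer} applies with $g$ the identity. Parts (ii) and (iii) of Lemma~\ref{lem:short} then show that \texttt{MinPath} succeeds.
\end{proof}

\subsection{Cost of the Path Returned by the GSC Algorithm}\label{sec:cost}
The argument just given bounds the extra length only by a multiple of $n_c\xi$. This does not tend to zero, because $H$ may be of order $\xi^{-d}$.

We therefore construct, for the analysis only, polytopes whose number of facets is \emph{polylogarithmic} in $1/\xi$. They need not be $\xi$-close to the obstacles. Instead, a deformation of space with small distortion carries them to within $\xi$ of the obstacles. The deformation comes from the following result.

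\begin{lemma}[Fefferman and Shvartsman {\cite[Thm.~1.1]{fs}}]\label{lem:fs}
There is $\Gamma=\Gamma(d)\ge1$ with the following property. Let $\mathcal M$ be a metric space, and let $F$ assign a nonempty compact convex subset of $\R^d$ to each of its points. Let $\mu>0$. Suppose that on every subset of at most $2^d$ points there is a $\mu$-Lipschitz map $w$ with $w(\cdot)\in F(\cdot)$. Then there is a $\Gamma\mu$-Lipschitz map $w:\mathcal M\to\R^d$ with $w(\cdot)\in F(\cdot)$.
\end{lemma}

From now on let $N=2^d$ and $Z=[-2,2]^d$.

\begin{lemma}\label{lem:field}
Let $K_1,\dots,K_n\subseteq Z$ be compact and convex, and let $\kappa,\zeta\in(0,1/2]$. There are polytopes $P_i$ with $K_i\subseteq P_i\subseteq Z$, defined by
\[
O\bigl((n\kappa^{-1}\log(1/\zeta))^{(d+1)N}\bigr)
\]
half-spaces in total, and a $\kappa$-Lipschitz map $v:\R^d\to\R^d$, such that
\begin{equation}\label{eq:field}
x+v(x)\in(K_J)^\zeta\quad\text{for all }J\ne\emptyset\text{ and }x\in P_J .
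\end{equation}
\end{lemma}
\begin{proof}
\emph{Cubes.} Put $\eta=\kappa/(\sqrt d\,\Gamma N)$. For each integer $0\le j\le\log_2(1+4\sqrt d/\zeta)$, take a grid of closed cubes of diameter $\eta2^{j-1}\zeta$. Keep the cubes that meet the shell $\{u:2^j\zeta\le\|u\|+\zeta\le2^{j+1}\zeta\}$. This gives a family $\mathcal D$ of $O(\eta^{-d}\log(1/\zeta))$ cubes that cover $Z-Z$ and satisfy
\begin{equation}\label{eq:whitney}
\operatorname{diam}D\le\eta(\|u\|+\zeta)\quad\text{for all }u\in D\in\mathcal D .
\end{equation}

\emph{Polytopes.} A \emph{pattern} consists of
\begin{itemize}
\item nonempty index sets $J_1,\dots,J_k$ of size at most $d+1$, where $1\le k\le N$;
\item a tree on $\{1,\dots,k\}$;
\item a cube $D_{aa'}\in\mathcal D$ for each edge $a<a'$ of the tree.
\end{itemize}
The pattern is \emph{realized in $K$} if there are points $x_a\in K_{J_a}$ with $x_a-x_{a'}\in D_{aa'}$ for all edges. There are $O(n^{(d+1)N}|\mathcal D|^{N-1})$ patterns.

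Consider a pattern that is not realized in $K$. Let $C$ be the compact convex set of all $(x_a)\in Z^k$ satisfying its edge conditions. Consider also the conditions $x_a\in G$, where $G$ is a closed half-space containing some $K_j$ with $j\in J_a$. No point of $C$ satisfies all of them. By Helly's theorem in $\R^{dk}$, at most $dk+1$ of them already exclude every point of $C$. Assign each of these half-spaces to its index $j$.

Do this for all such patterns, and let $P_j$ be the intersection of $Z$ with the half-spaces assigned to $j$. The number of half-spaces is as claimed. By construction, \emph{every pattern realized in $P$ is realized in $K$}.

\emph{Selection.} Let $\mathcal M$ consist of the pairs $(J,x)$ with $1\le|J|\le d+1$ and $x\in P_J$. We may assume it is nonempty. Give distinct pairs $(J,x)$ and $(J',x')$ the distance $\|x-x'\|+\zeta$. Put $F(J,x)=K_J-x$. This set is nonempty, by the patterns with $k=1$.

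Take $k\le N$ distinct pairs $(J_a,x_a)$. Choose a minimum spanning tree of the points $x_a$, and for each edge a cube $D_{aa'}$ containing $x_a-x_{a'}$. This pattern is realized in $P$, and hence in $K$, say by points $y_a$. The vectors $w_a=y_a-x_a$ lie in $F(J_a,x_a)$. By \eqref{eq:whitney}, each edge satisfies
\[
\|w_a-w_{a'}\|\le\eta(\|x_a-x_{a'}\|+\zeta).
\]
In a minimum spanning tree, no edge on the path between two points is longer than the distance between those points. So the $w_a$ form an $N\eta$-Lipschitz selection. Lemma~\ref{lem:fs} now gives a selection $w$ on all of $\mathcal M$ with Lipschitz constant $\mu=\Gamma N\eta=\kappa/\sqrt d$.

\emph{Extension.} For each coordinate $l$ define
\[
v_l(y)=\inf_{(J,x)\in\mathcal M}\bigl(w_l(J,x)+\mu\|y-x\|\bigr).
\]
Each $v_l$ is $\mu$-Lipschitz, so $v$ is $\kappa$-Lipschitz. For $(J,x)\in\mathcal M$ we have $w_l(J,x)-\mu\zeta\le v_l(x)\le w_l(J,x)$. This proves \eqref{eq:field} for $|J|\le d+1$. For larger $J$, apply Helly's theorem to the sets $K_j$, $j\in J$, together with the closed ball of radius $\zeta$ about $x+v(x)$.
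\end{proof}

The error $\zeta$ in \eqref{eq:field} may be far larger than the width of a passage. We next turn $v$ into a homeomorphism that satisfies the inclusions \eqref{eq:g1} exactly.

\begin{lemma}\label{lem:flow}
Let $K_i\subseteq P_i\subseteq Z$ be finitely many compact convex sets. Let $v$ be $\kappa$-Lipschitz, with $\kappa\le1$, and satisfy \eqref{eq:field}. For every $T>0$ there is a homeomorphism $g$ of $\R^d$ that maps each $K_i$ and each $P_i$ into itself and satisfies
\begin{gather*}
g(P_J)\subseteq(K_J)^{4\sqrt d\,e^{-T}}\quad\text{for }J\ne\emptyset,\\
\|g^{-1}(x)-g^{-1}(y)\|\le e^{\kappa T}(\|x-y\|+6T\zeta).
\end{gather*}
\end{lemma}
\begin{proof}
For $z\in\R^d$ let $I(z)=\{i:z\in P_i\}$. Choose $p_z\in K_{I(z)}$ within $\zeta$ of $z+v(z)$, where $K_\emptyset=\R^d$. Let $U_z$ be an open ball about $z$, of radius at most $\zeta$, that misses every $P_i$ with $i\notin I(z)$. Average the points $p_z$ by a smooth, locally finite partition of unity subordinate to these balls. The result is a smooth map $p$ with
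\[
p(P_i)\subseteq K_i,\qquad\|p(x)-x-v(x)\|\le3\zeta .
\]
The field $p(x)-x$ is smooth and grows at most linearly. So $\dot x=p(x)-x$ has a complete flow. Let $g$ be its time-$T$ map. Solutions satisfy
\begin{equation}\label{eq:duhamel}
x(t)=e^{-t}x(0)+\int_0^te^{u-t}p(x(u))\,du .
\end{equation}

Let $E$ be one of the sets $K_i$ or $P_i$, so that $p(E)\subseteq E$, and let $x(0)\in E$. Solve the equation with $p$ replaced by $p\circ\pi_E$, where $\pi_E$ is the nearest-point projection. The analogue of \eqref{eq:duhamel} writes this solution as an average of points of $E$. It therefore stays in $E$ and solves the original equation. By uniqueness, $E$ is forward invariant.

If $x(0)\in P_J$, it follows that $p(x(u))\in K_J$ for all $u\ge0$. By \eqref{eq:duhamel}, $x(T)=e^{-T}x(0)+(1-e^{-T})y$ for some $y\in K_J$. Since $Z$ has diameter $4\sqrt d$, the first estimate follows.

The values of the field at $x$ and $y$ differ by at most $\kappa\|x-y\|+6\zeta$. Gr\"onwall's inequality for the backward flow gives the second estimate.
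\end{proof}

Set $b=d(d+1)2^d+2$.

\begin{theorem}\label{thm:straight}
There is $c_0=c_0(d)\in(0,1]$ with the following property. Let $K_1,\dots,K_m\subseteq\R^d$ be closed convex sets, let $L>0$ and $\eps\in(0,1]$, and put $\xi=c_0(\eps/m)^b$. Let $\sigma$ be a $K$-free path that has length at most $L$ or, more generally, is $(L,\xi L)$-coarse. Then its endpoints are joined by a $K$-free polygonal path of length at most $(1+\eps)L$ with at most $c_0^{-1}(m/\eps)^b$ links.
\end{theorem}
\begin{proof}
Normalize so that $L=1$ and $\sigma(0)=0$. We may replace $K_i$ by $K_i\cap Z$, since a path of length at most $2$ from the origin stays in $Z$. Put
\[
T=\ln\frac{4\sqrt d}{\xi},\qquad\kappa=\frac{\eps}{8T},\qquad\zeta=\frac{\xi}{12T}.
\]
Apply Lemma~\ref{lem:field} to the $K_i$ together with the two sets $\{\sigma(0)\}$ and $\{\sigma(1)\}$.

Property \eqref{eq:field} survives when the polytopes are made smaller. We shrink the last two to $\{\sigma(0)\}$ and $\{\sigma(1)\}$. We intersect each other $P_i$ with two half-spaces containing $K_i$, one excluding $\sigma(0)$ and one excluding $\sigma(1)$.

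Lemma~\ref{lem:flow} now gives a homeomorphism $g$ that fixes both endpoints. For the indices $i\le m$ it satisfies \eqref{eq:g1}--\eqref{eq:g3} with $Q_i=K_i$ and $\Lambda=e^{\eps/8}$. From here on only these indices are used. Since $\Lambda^2\le1+\eps/2$, Lemma~\ref{lem:transfer} gives a $P$-free $(1+\eps/2,120\xi)$-coarse path with the same endpoints as $\sigma$. Lemma~\ref{lem:short}(ii) turns it into a $P$-free, and hence $K$-free, polygonal path. That path has at most $n_c$ links and length at most
\[
1+\eps/2+120\,n_c\xi .
\]

It remains to bound $n_c\xi$. We have $\kappa^{-1}\log(1/\zeta)=O(T^2/\eps)$, and so $n_c=O((mT^2/\eps)^{b-2})$. Put $z=c_0\eps/m$. Then $\xi\ge z^b$, which gives $T\le\ln(4\sqrt d)+b\ln(1/z)$. Consequently
\[
n_c\xi=O\Bigl(\eps\,z\,\bigl(\ln(4\sqrt d)+b\ln(1/z)\bigr)^{2b}\Bigr),
\]
with a constant that does not depend on $c_0$. As $z\le c_0$, a sufficiently small $c_0$ ensures $n_c\xi\le\eps/240$. The length is then at most $1+\eps$, and $n_c\le1/\xi$.
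\end{proof}

\begin{obs}
Separate each link from each $K_i$ by a hyperplane. This encloses every $K_i$ in a polyhedron with $O((m/\eps)^b)$ facets, and the polygonal path avoids all these polyhedra. So a sketch of polynomial size for a given pair of endpoints always exists, whatever the clearance.
\end{obs}

Set $c_1=c_0/480$.

\begin{theorem}\label{thm:stable}
Let $\eps\in(0,1]$. Let the compact convex sets $Q_i$ and $P_i$, $i=1,\dots,M$, satisfy \eqref{eq:close} with $0<\xi\le c_1(\eps/M)^{b+1}$. If two $P$-free points are joined by a $Q$-free path of length $\ell$, then they are joined by a $P$-free path of length at most $(1+\eps)\ell+\eps/2$.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:transfer}, with $g$ the identity, gives a $P$-free $(\ell,120\xi)$-coarse path. Put $L=\ell+\eps/4$. Then $120\xi\le c_0(\eps/M)^bL$. Theorem~\ref{thm:straight}, applied to the convex sets $P_i$, gives a $P$-free path of length at most $(1+\eps)L\le(1+\eps)\ell+\eps/2$.
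\end{proof}

\begin{theorem}\label{thm:main}
Fix $d\ge2$ and consider $m$ closed convex obstacles. Let $\delta\in(0,1/2]$, $\eps\in(0,1]$ and $\xi=c_1(\eps/M)^{b+1}$. The algorithm GSC$(\delta,\xi)$ makes
\[
O\bigl(m^d\log(1/\delta)+(m/\eps)^{d(b+2)}\bigr)
\]
probes and takes time polynomial in $m$, $1/\eps$ and $\log(1/\delta)$. Any path it returns is feasible and $\delta/2$-clear. If $c^\star_\delta<\infty$, it returns a path of length at most $(1+\eps)c^\star_\delta+\eps$.
\end{theorem}
\begin{proof}
The bounds on probes and time follow from Lemma~\ref{lem:probes}, and the clearance from Proposition~\ref{prop:complete}. A $\delta$-clear feasible path of length $\ell$ is $Q$-free, and its endpoints are $P$-free. By Theorem~\ref{thm:stable} and Lemma~\ref{lem:short}(iii), the returned path has length at most $(1+\eps)\ell+\eps/2+\xi$. Use $\xi\le\eps/2$ and take the infimum over $\ell$.
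\end{proof}

\begin{obs}
Only the last $2M$ probes depend on $\Xs$ and $\Xg$. Once the polytopes are built, every further pair of endpoints is served with the same guarantee by $2M$ probes. Also, replacing $\eps$ by $\frac\eps2\min\{1,\|\Xs-\Xg\|\}$ gives the purely relative bound $(1+\eps)c^\star_\delta$ for distinct endpoints.
\end{obs}

\section{GSC$^\star$ Algorithm}\label{sec:star}
\subsection{Revised Algorithm}
In Lemma~\ref{lem:probes}, a grid of resolution $\xi$ costs as much as a clearance of $\exp(-\xi^{-d})$. The anytime algorithm GSC$^\star$ balances the two. In stage $j=1,2,\dots$ it runs
\[
\mathrm{GSC}\bigl(\exp(-2^{dj}),\,2^{-j}\bigr),
\]
and it keeps the shortest path found so far. It needs neither a bound on the clearance nor the value of $c_1$.

\subsection{Asymptotic Optimality of the GSC$^\star$ Algorithm}
\begin{theorem}\label{thm:star}
There are positive constants $c$, $C$ and $n_0$, depending only on $m$ and $d$, with the following property. In every environment with $m$ closed convex obstacles and for all $n\ge n_0$, the GSC$^\star$ algorithm satisfies
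\begin{gather*}
c^\star\le Y_n\le(1+\eps_n)\,c^\star_{\delta_n}+\eps_n,\\
\delta_n=e^{-cn},\qquad\eps_n=Cn^{-1/(d(b+1))}.
\end{gather*}
In particular, GSC$^\star$ is asymptotically optimal.
\end{theorem}
\begin{proof}
Constants in this proof may depend on $m$. By Lemma~\ref{lem:probes}, the first $j$ stages use $O(2^{dj})$ probes. For large $n$, some stage $j$ with $2^{dj}\ge cn$ is therefore complete after $n$ probes. Its clearance parameter is at most $\delta_n$. Theorem~\ref{thm:main} applies to it with $\eps=M(2^{-j}/c_1)^{1/(b+1)}$, which is at most $\eps_n\le1$ for suitable $C$ and $n_0$. This proves the inequality.

A feasible path is a compact subset of the open set $\X_{\mathrm{free}}$, so it has positive clearance. Hence $c^\star_\delta\to c^\star$ as $\delta\to0$, and $Y_n\to c^\star$.
\end{proof}

\section{Comparison with Other Obstacle Models}\label{sec:compare}
The generalized shape differs from a collision check or a safe ball in that it treats the obstacles separately. The usual hidden-passage argument shows that Theorem~\ref{thm:main} depends on this.

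\begin{prop}
Let $\delta\le1/6$. Suppose a planner, possibly randomized, can only ask for a nearest point of the union $O_1\cup\dots\cup O_m$. Suppose it meets the requirement of resolution completeness with probability at least $2/3$ on every input with $m=2(d-1)$ convex obstacles. Then it makes $\Omega(\delta^{-(d-1)})$ queries in expectation on one such input.
\end{prop}
\begin{proof}
Take $\Xs=(\frac16,\frac12,\dots,\frac12)$ and $\Xg=(\frac56,\frac12,\dots,\frac12)$. The wall $[\frac13,\frac23]\times\R^{d-1}$ separates them. Choose $\lfloor1/(2\delta)\rfloor^{d-1}$ disjoint open cubes $D\subseteq[0,1]^{d-1}$ of side $2\delta$. Removing $\R\times D$ from the wall leaves a union of $2(d-1)$ convex sets and opens a $\delta$-clear path.

A query outside $\R\times D$ has the same answer for the intact wall and the pierced one. The planner must distinguish them. On the intact wall it therefore queries each set $\R\times D$ with probability at least $1/3$. Sum over $D$.
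\end{proof}

If instead the obstacles are given by their facets, clearance plays no role. The next statement extends the linear dependence on the number of facets in \cite{asy} to overlapping obstacles and to every fixed dimension. The price is an additive error and larger exponents in $m$ and $1/\eps$.

\begin{prop}
Suppose the $m$ convex obstacles are polyhedra given by $n$ half-spaces in total, and let $\eps\in(0,1]$. In time $O(n(m/\eps)^{O(1)})$ one can decide whether a feasible path exists and, if so, find one of length at most $(1+\eps)c^\star+\eps$.
\end{prop}
\begin{proof}
Put $Q_i=O_i\cap\X$ and $\xi=c_1(\eps/M)^{b+1}$. Take a $(\xi/\sqrt d)$-net of the unit sphere. For each $J\in\mathcal J$ and each $u$ in the net, maximize $u\cdot x$ over $Q_J$. Linear programming in fixed dimension finds, in time $O(n)$, at most $d+1$ constraints that give the same optimum or prove infeasibility \cite{cm}. Keep these constraints. For each obstacle, also keep one constraint violated by $\Xs$ and one violated by $\Xg$. Let $P_i$ be the intersection of $\X$ with the kept constraints of $O_i$.

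Let $x\in P_J\setminus Q_J$. Then $Q_J\ne\emptyset$. Let $\nu$ be the unit vector from the nearest point of $Q_J$ to $x$. Let $u$ be a net vector closest to $\nu$, and let $z$ maximize $u\cdot z$ over $Q_J$. Since $u\cdot(x-z)\le0$,
\[
\dist(x,Q_J)\le\nu\cdot(x-z)\le(\nu-u)\cdot(x-z)\le\xi .
\]
So \eqref{eq:close} holds. Every feasible path is $Q$-free. By Theorem~\ref{thm:stable} and Lemma~\ref{lem:short}(iii), \texttt{MinPath} gives the required answer.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
For convex obstacles in a fixed dimension, the distance vectors that define a generalized shape suffice for near-optimal planning. Clearance enters the number of probes only through an additive term $O(m^d\log(1/\delta))$. The geometric reason is that near-shortest paths among $m$ convex sets need only polynomially many links, and that their lengths are controlled by the intersections of at most $d$ obstacles.

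Two questions remain. The exponent $b$ inherits the factor $2^d$ from Lemma~\ref{lem:fs}. No matching lower bound is proved here, and an exponent polynomial in $d$ may be possible. Also, the results need obstacles that are given as convex pieces in the configuration space. They cover translating robots, but they do not cover rotating or articulated ones.

\end{document}
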